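# Transparent Sortition Made Simple

Claude

*Autonomous unpublished manuscript*

## Abstract

A citizens' assembly can be selected in public by publishing $m$ candidate panels and drawing one of them uniformly. Flanigan, Kehne and Procaccia showed that such a lottery can match any realizable, anonymous selection probabilities to within $O(\sqrt{d\log d}/m)$, where $d$ is the number of distinct feature vectors among the volunteers. We give a short proof of this theorem, with the same explicit constant and an efficient construction. The original proof combines negatively associated rounding with a greedy packing algorithm. Ours draws panels independently and lets identical volunteers take turns. It uses only linear algebra and Hoeffding's inequality for independent variables.

## 1 Introduction

A *citizens' assembly* is a deliberative body chosen by lot. Its organizers select $k$ people from a pool of $n$ volunteers, subject to demographic quotas. Algorithms now in use compute a distribution over panels that makes the volunteers' chances as equal as the quotas allow [9]. To make the final draw observable, Flanigan, Kehne and Procaccia [10] replace this distribution by a *uniform lottery* over a published list of $m$ panels. Volunteers can then find their own chances by counting their appearances on the list.

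The main theorem of [10], Theorem 3.3, says that this replacement need not change anyone's chance by more than $O(\sqrt{d\log d}/m)$. It is the tightest of that paper's bounds on ten of its eleven real-world instances. It also underlies the paper's fairness guarantees and has been used in later work [1].

The proof in [10] first passes to a small-support distribution over types of panels. It rounds the fractional part of each type's multiplicity to 0 or 1 while keeping the total fixed. This takes a dependent rounding scheme, a theorem that the scheme is negatively associated [3], and a concentration inequality for such variables [8]. A greedy algorithm, PANELPACKER, then fills the seats according to each individual's unmet demand. Its correctness is shown by an invariant and an argument by contradiction.

Two other approaches are available. De Azevedo and Gölz [7] draw all $m$ panels independently. This is very simple, but its error is of order $\sqrt{(\log n)/m}$, so it loses the $1/m$ rate. The approximate Carathéodory bounds of Reis and Rothvoss [16] attain that rate, but they rest on partial coloring and do not address the filling of seats. This leaves the following question:

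> *Can independent sampling alone give the full guarantee of [10]?*

**Results and Contributions.** In Section 3 we show that it can, using two observations.

First, a lottery may repeat a panel, so fractional multiplicities need not be rounded to 0 or 1. After rounding down, fewer than $d$ places on the list remain, and we fill each with an independent draw. The list then has exactly $m$ entries by construction. Dependent rounding and negative association are no longer needed.

Second, volunteers with the same features can take their seats in a fixed cyclic order. No panel contains more of them than there are, so nobody is seated twice on one panel. No demands need to be computed or tracked.

The entire proof is in Section 3.2. For completeness, we also give self-contained proofs of the worst-case, sparsity and fairness upper bounds of [10], and a deterministic version of our construction. We do not revisit their lower bounds or their single-feature bound.

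The ingredients have precedents. From [10] we keep the outline: pass to types, shrink the support, set aside integer parts, apply concentration, and share seats evenly. The sampling rule is *residual resampling*, from the particle filtering literature [15]. Randomizing only a dimension-bounded number of summands is the idea behind Cassels' proof of the Shapley–Folkman–Starr theorem [4]. Cyclic assignment is folklore, and is what PANELPACKER does under suitable tie-breaking. Our contribution is the shorter proof obtained by combining them.

## 2 Model

**Panel Selection Problem.** The pool $N=[n]$ is partitioned into nonempty *classes* $N_1,\dots,N_d$, each consisting of the individuals with a given feature vector. (In [10], $d$ is written $|\mathcal C|$.) Let $n_c=|N_c|$ and $n_{\min}=\min_c n_c$. A *feasible panel* is a set of $k\ge1$ individuals that meets lower and upper quotas on each feature value. We use only one property of quotas: whether $P$ is feasible depends only on the numbers $|P\cap N_c|$.

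**Marginals and Uniform Lotteries.** A distribution $p$ over feasible panels has *marginals* $\pi_i=\Pr_{P\sim p}[i\in P]$. A vector $\pi$ arising in this way is *realizable*, and it is *anonymous* if it is constant on each class. A *uniform lottery* $\bar p$ is a list of $m\geq 1$ feasible panels, with repetitions allowed. Its marginal $\bar\pi_i$ is the fraction of the list containing $i$.

**The Task.** As in [10], we are given $m$ and a distribution $p$ realizing $\pi$, listed by its support. We seek $\bar p$ with small $\|\pi-\bar\pi\|_\infty$. A construction is *efficient* if it always meets its guarantee and its expected number of operations is polynomial in $n$, $m$ and $|\mathrm{supp}(p)|$.

**Hoeffding's Inequality** [12]. If $X$ is a sum of $r\ge1$ independent random variables with values in $[0,1]$, then for every $\Delta>0$,
$$\Pr\big[\,|X-\mathbb E X|\ge\Delta\,\big]\le 2e^{-2\Delta^2/r}.$$

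## 3 Theoretical Bounds on Marginal Discrepancy

The theorems in this section are numbered as in [10].

### 3.1 Worst-Case Upper Bounds

Two bounds hold without anonymity. Neither is used to prove the main theorem.

**Theorem 3.1.** *Every realizable $\pi$ admits an efficiently constructible uniform lottery with*
$$\|\pi-\bar\pi\|_\infty<\frac{\sqrt{(n/2)\ln(2n)}}{m}.$$

**Theorem 3.2.** *Every realizable $\pi$ admits an efficiently constructible uniform lottery with $\|\pi-\bar\pi\|_\infty\le k/m$.*

The first is a by-product of the proof below. The second is proved in Appendix A.1.

### 3.2 Beyond-Worst-Case Upper Bounds

We now prove the main theorem. For $d\ge2$, the bound below is $O(\sqrt{d\log d}/m)$ and equals the explicit expression in [10, Appendix A].

**Theorem 3.3.** *Every anonymous, realizable $\pi$ admits an efficiently constructible uniform lottery with*
$$\|\pi-\bar\pi\|_\infty<\frac{\Delta+1}{m},\qquad\text{where }\ \Delta:=\sqrt{(d/2)\ln(2d)}.$$

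*Proof.* Let $\mu_c$ be the common marginal of the members of $N_c$. For a panel $P$, define $v(P)\in[0,1]^d$ by $v(P)_c=|P\cap N_c|/n_c$. Averaging the marginals over each class gives
$$\sum_P p_P\,v(P)=\mu .$$

*Step 1: Keep at most $d$ panels.* If more than $d$ panels have positive weight, their vectors satisfy a nontrivial relation $\sum_P y_Pv(P)=0$. Since $\sum_c n_cv(P)_c=k$ for every $P$, we also have $\sum_P y_P=0$. Move the weights in direction $y$ until one of them vanishes, and repeat. This yields a distribution $\lambda$ on at most $d$ feasible panels with $\sum_P\lambda_Pv(P)=\mu$.

*Step 2: Round down and draw the rest.* Put $\lfloor m\lambda_P\rfloor$ copies of each $P$ on the list, and let $\rho_P=m\lambda_P-\lfloor m\lambda_P\rfloor$. The number of unfilled places is $r=\sum_P\rho_P<d$. Fill each independently, choosing $P$ with probability $\rho_P/r$. For the resulting list $P_1,\dots,P_m$, the vector $S=\sum_t v(P_t)$ satisfies
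$$\mathbb E S=\sum_P\big(\lfloor m\lambda_P\rfloor+\rho_P\big)v(P)=m\mu .$$
If $r=0$, then $S=m\mu$. Otherwise each $S_c$ is a constant plus $r$ independent variables in $[0,1]$, so Hoeffding's inequality and a union bound give
$$\Pr\big[\|S-m\mu\|_\infty\ge\Delta\big]\le 2d\,e^{-2\Delta^2/r}=(2d)^{-(d-r)/r}\le e^{-1/r}\le\frac r{r+1}.$$
Here we used $d-r\ge1$ and $2d\geq 4>e$. Redraw until $\|S-m\mu\|_\infty<\Delta$. This takes at most $r+1\le d$ attempts in expectation.

*Step 3: Take turns.* Arrange each class $N_c$ in a circle. For $t=1,\dots,m$, replace the members of $P_t\cap N_c$ by the next $|P_t\cap N_c|$ people around the circle, continuing from where the previous panel stopped. These people are distinct because $|P_t\cap N_c|\le n_c$. Every panel keeps its class counts, so it remains feasible.

The $n_c$ members of $N_c$ share $n_cS_c$ seats in rotation, so each $i\in N_c$ sits on $\lfloor S_c\rfloor$ or $\lceil S_c\rceil$ panels. Hence
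$$|m\bar\pi_i-m\pi_i|\le|m\bar\pi_i-S_c|+|S_c-m\mu_c|<1+\Delta.\qquad\square$$

*Proof of Theorem 3.1.* Run Steps 1 and 2 with every individual in a class of their own. Then $d=n$, $\mu=\pi$ and $S=m\bar\pi$. $\square$

When every class is large, the bound $(2k/n_{\min}+1)/m$ of [10, Theorem B.8] can be better than Theorem 3.3. We recover it as Theorem A.2.

## 4 Theoretical Bounds on Fairness Loss

The fairness guarantees of [10] (their Corollary 4.1 and Theorem 4.2) follow by their arguments, which we condense here. The objectives are
$$\mathrm{Maximin}(p)=\min_i\pi_i,\qquad \mathrm{NW}(p)=\Big(\prod_i\pi_i\Big)^{1/n}.$$
Both are concave and symmetric in $\pi$. Averaging an optimal distribution over all permutations within classes therefore gives an optimal distribution $p^*$ with anonymous marginals $\pi^*$. By Theorems 3.2, 3.3 and A.2, some uniform lottery $\bar p$ satisfies
$$\|\pi^*-\bar\pi\|_\infty\le\delta:=\frac1m\min\Big\{k,\ \sqrt{(d/2)\ln(2d)}+1,\ \frac{2k}{n_{\min}}+1\Big\}.$$

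### 4.1 Maximin

No marginal falls by more than $\delta$, which gives the following.

**Corollary 4.1.** *If $p^*$ maximizes $\mathrm{Maximin}$, then some uniform lottery has $\mathrm{Maximin}(p^*)-\mathrm{Maximin}(\bar p)\le\delta$.*

### 4.2 Nash Welfare

**Corollary 4.2.** *If $p^*$ maximizes $\mathrm{NW}$, then some uniform lottery has $\mathrm{NW}(p^*)-\mathrm{NW}(\bar p)\le k\delta$.*

*Proof.* We may assume $\mathrm{NW}(p^*)>0$, so everyone lies on some feasible panel. Moving from $p^*$ toward the point mass on a feasible panel $P$ changes $\sum_i\ln\pi_i$ at rate $\sum_{i\in P}1/\pi_i^*-n$. By optimality this rate is at most $0$, so $\pi^*_i\ge1/n$ for all $i$.

Thus $\bar\pi_i\ge(1-n\delta)\pi_i^*$, and so $\mathrm{NW}(\bar p)\ge(1-n\delta)\mathrm{NW}(p^*)$, trivially so if $n\delta\geq1$. The loss is at most $n\delta\,\mathrm{NW}(p^*)$, and $\mathrm{NW}(p^*)\le k/n$ by the AM–GM inequality. $\square$

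## 5 Discussion

Flanigan, Kehne and Procaccia point out that randomized rounding preserves marginals exactly, on average over the choice of the list. Our construction can do the same. Accept the first draw in Step 2, and start each circle at a uniformly random member. Then $\mathbb E\bar\pi_i=\mathbb E S_c/m=\pi_i$ for $i\in N_c$. For any $\eta\in(0,1)$, the same calculation bounds the error by $(\sqrt{(d/2)\ln(2d/\eta)}+1)/m$ with probability at least $1-\eta$.

Sharper bounds are available from deeper tools. Using [16, Corollary 5] to fill the $r$ places in Step 2 removes the logarithm from Theorem 3.3. Also, the indicator vector of a panel has Euclidean norm $\sqrt k$. So [16, Theorem 2], combined with the recent proofs of the Komlós conjecture [11, 14], gives a lottery with error $O(\sqrt k/m)$, matching the lower bound in [10]. Both improvements depend on substantial results in discrepancy theory, none of which is needed for Theorem 3.3.

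## A Omitted Proofs and Additional Bounds from Section 3

Nothing in this appendix is needed for Theorem 3.3.

### A.1 Bounds from Sparsity

The next lemma is the argument of Beck and Fiala [2] with the coordinate sum held fixed. One statement replaces the two variants [6, 17] cited in [10].

**Lemma A.1.** *Let $a,b>0$, and let $A$ be a matrix with entries in $[0,a]$ and column sums at most $b$. Given $x\ge0$ with integer coordinate sum, one can efficiently find an integer vector $z\ge0$ with the same sum and $\|A(z-x)\|_\infty<a+b$. If $A$ is a $0/1$ matrix, $a=1$ and $b$ is an integer, then $\|A(z-x)\|_\infty\le b$.*

*Proof.* Start with $z=x$, and let $J$ be the current set of nonintegral coordinates. The *mass* of a row is the sum of its entries over $J$. A row is *heavy* if its mass is at least $a+b$.

Suppose $J\ne\emptyset$. Then $|J|\ge2$, since the coordinate sum is an integer. We claim that some nonzero $y$ supported on $J$ has sum zero and is orthogonal to every heavy row.

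- If $a|J|\le a+b$, every heavy row equals $a$ throughout $J$, so any nonzero $y$ with sum zero works.
- If $a|J|>a+b$, there are at most $b|J|/(a+b)<|J|-1$ heavy rows, so there are fewer equations than unknowns.

Move $z$ along $y$ until some coordinate in $J$ first becomes an integer. Repeat until $J$ is empty. The sum is preserved, and each $z_j$ stays in $[\lfloor x_j\rfloor,\lceil x_j\rceil]$.

A row's entry of $Az$ is unchanged until the first time the row is not heavy. From then on, only the coordinates in $J$ at that time move, each by a net amount less than $1$. The row's final error is therefore at most its mass at that time, which is less than $a+b$. In the $0/1$ case this mass is an integer, hence at most $b$. $\square$

*Proof of Theorem 3.2.* Let the columns of $A$ be the indicator vectors of the panels in $\mathrm{supp}(p)$. Apply Lemma A.1 with $x=mp$, $a=1$ and $b=k$, and list each panel $P$ exactly $z_P$ times. $\square$

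**Theorem A.2.** *Let $b=k/n_{\min}$. Every anonymous, realizable $\pi$ admits an efficiently constructible uniform lottery with*
$$\|\pi-\bar\pi\|_\infty<\frac{\min\{2b+1,\ b+2\}}{m}.$$

*Proof.* The vectors $v(P)$ have coordinate sums at most $b$ and entries at most $a=\min\{1,b\}$. Apply Lemma A.1 to these columns with $x=mp$. This gives a list of $m$ panels with $\|S-m\mu\|_\infty<a+b$. Step 3 adds less than $1$ to this error. $\square$

### A.2 A Deterministic Construction

Our construction for Theorem 3.3 is randomized, as is that of [10]. The standard greedy method for approximate Carathéodory problems [5, 13] removes the randomness at the cost of a constant factor.

**Proposition A.3.** *The $r$ places in Step 2 can be filled deterministically and efficiently so that $\|S-m\mu\|_\infty\le2\sqrt{r\lceil\log_2(2d)\rceil}$.*

*Proof.* Assume $r\ge1$, and let $q=2\lceil\log_2(2d)\rceil$. For $P\in\mathrm{supp}(\lambda)$, put
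$$u_P=v(P)-\sum_{P'}\frac{\rho_{P'}}{r}\,v(P')\in[-1,1]^d .$$
Then $\sum_P\rho_Pu_P=0$ and $\|u_P\|_q^2\le d^{2/q}\le2$.

The function $g(w)=\|w\|_q^2$ is continuously differentiable, and its gradient is a nonnegative multiple of $(w_c^{q-1})_c$. At $w\ne0$, its second derivative in direction $u$ is
$$2(q-1)\|w\|_q^{2-q}\sum_c w_c^{q-2}u_c^2-2(q-2)\|w\|_q^{2-2q}\Big(\sum_c w_c^{q-1}u_c\Big)^2 .$$
By Hölder's inequality, this is at most $2(q-1)\|u\|_q^2$.

Start from $w=0$. Fill each place with a panel $P$ minimizing $\sum_c w_c^{q-1}(u_P)_c$, and add $u_P$ to $w$. The minimum is at most $0$ because $\sum_P\rho_Pu_P=0$. By Taylor's theorem, each step therefore increases $g$ by at most $(q-1)\|u_P\|_q^2\le2q$. After $r$ steps, $w=S-m\mu$ and $\|w\|_\infty^2\le g(w)\le2qr$. $\square$
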